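# Sharp Default Frequencies for the Almost Sure Stabilization of Scalar Linear MFSDEs with Multiple Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar linear mean-field stochastic differential equation with constant coefficients, mean-field coupling $b>0$ and volatility $\sigma>0$. Its mean-field term is the conditional mean of the state, given the history at the last default and the absence of defaults since then. Defaults have bounded intensity and may recur forever. Besides causing a jump, each default reveals the state, and this lowers the almost sure growth rate. We find, with sharp constants, the largest reduction that defaults of frequency $\lambda$ can produce as $\lambda\to0$. It has order $\lambda$ when the intensity is conditionally independent of the state, order $\lambda\ln\ln(1/\lambda)$ when their conditional covariance is nonpositive, and order $\lambda^{2b/(2b+\sigma^2)}$ in general. This gives the asymptotically minimal default frequency for almost sure exponential stability as the mean growth rate decreases to zero. Defaults of frequency zero never change the growth rate.

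## 1 Introduction

Progressive enlargement of filtration allows a system with several defaults to be studied one regime at a time [13]. Gou, Huang, Wang and Kang [9] carried this method over to mean-field stochastic differential equations with multiple defaults (MMFSDEs). To make their backward induction work, they take as mean-field term a conditional expectation whose information becomes complete at every default. A default therefore has two effects in their model: it moves the state, and it resets the mean field to the state. They give sufficient conditions for stability when there are finitely many defaults.

Without a mean-field term, multiplicative noise lowers the almost sure growth rate of a scalar linear equation by $\sigma^2/2$. This is the simplest case of stabilization by noise [11]. A positive coupling to the ordinary mean removes the effect. The ratio of the state to its mean then has a stationary law, whose Pareto tail appears in the wealth model of Bouchaud and Mézard [3]; see [2] for recent work on growth rates in that model. Stability and stabilizability of linear mean-field equations without defaults are characterized in [15]. An MMFSDE lies between these two situations, which suggests the following question.

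**Problem 1.1.** Let the wealth process satisfy
$$dX_t=\big(aX_t+bM(X_t)\big)dt+\sigma X_t\,dB_t+\varepsilon X_{t-}\,d\mathbb H_t,\qquad X_0=x_0,\tag{1.1}$$
where $\mathbb H$ counts the defaults and the conditional mean $M(X_t)$ is reset at each of them. How rare can defaults be, and how must they be timed, if the noise is to stabilize $X$?

We know of no earlier work on this problem. The nearest sharp results concern sampling. Wen, Mao, Liu and Zhou [16] find the exact stabilizing periods for a scalar equation whose diffusion coefficient is sampled periodically. Åström and Bernhardsson [1] show that state-triggered sampling of Brownian motion improves on periodic sampling by a constant factor. In Problem 1.1 the absence of a default also carries information, as in credit risk with incomplete information [5] and in disclosure theory [8]. That information feeds back into the drift, as in McKean–Vlasov equations conditioned on survival [4, 10]. We shall see that timing then changes the order of magnitude of the answer.

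Our contributions, for constants $b,\sigma,x_0>0$ and $\varepsilon>-1$ and for bounded default intensities, are the following.

(i) We give a pathwise formula for the reduction of the growth rate that is due to information.

(ii) For defaults of frequency $\lambda\to0$, the largest reduction is asymptotic to $K\lambda^{2b/(2b+\sigma^2)}$. The constant $K$ is explicit, both under a prescribed bound on the intensity and without one. No Markov or stationarity assumption is made on the defaults.

(iii) The largest reduction is only linear in $\lambda$ if intensity and state are conditionally independent. It is $\lambda\ln\ln(1/\lambda)+O(\lambda)$ if their conditional covariance is nonpositive. Thus the most effective rare defaults occur when wealth is high.

(iv) For $\varepsilon=0$ and $\mu=a+b\downarrow0$, we obtain the minimal stabilizing frequency in all three classes. In the general class it has order $\mu^{1+\sigma^2/(2b)}$. We also show that the almost sure stability criterion of [9] needs a correction.

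Section 2 sets up the model. Section 3 derives identities and estimates for long-run averages, and Section 4 uses them to solve the three extremal problems. Section 5 treats stability, and Section 6 concludes.

## 2 Problem Formulation

Fix $a\in\mathbb R$, $b,\sigma,x_0>0$ and $\varepsilon>-1$. With $\Gamma$ denoting Euler's function, put
$$\mu=a+b,\qquad \nu=\frac{2b}{\sigma^2},\qquad p=1+\nu,\qquad \beta=\frac{bp\,\nu^\nu}{\Gamma(p)}.$$

**Assumption 2.1.** The space $(\Omega,\mathfrak F,(\mathfrak F_t),\mathbb P)$ satisfies the usual conditions, and the following hold.

(i) $B$ is an $(\mathfrak F_t)$-Brownian motion.

(ii) $\mathbb H_t=\sum_{k\ge1}\mathbb I_{\tau_k\le t}$ is an adapted counting process with $\mathbb H_0=0$ and unit jumps at the increasing times $\tau_k\le\infty$. There is a bounded predictable $\gamma\ge0$ such that $\mathbb H_t-\int_0^t\gamma_sds$ is a martingale.

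We call any such setup a *default mechanism*, and set $\tau_0=0$. These are the immersion and bounded intensity hypotheses of [9], with infinitely many defaults allowed.

The information used by the mean field is
$$\mathcal M_t=\sigma\big(F\cap\{\tau_k\le t\}:\ F\in\mathfrak F_{\tau_k},\ k\ge0\big).$$
For a process $\xi$, let $\pi_t(\xi)$ be a jointly measurable version of $\mathbb E[\xi_t|\mathcal M_t]$. In (1.1) we take $M(X_t)=\pi_t(X)$. The traces of $\mathcal M_t$ and $\mathfrak F_{\tau_k}$ on $\{\mathbb H_t=k\}$ coincide, so
$$\pi_t(\xi)=\frac{\mathbb E[\xi_t\mathbb I_{\mathbb H_t=k}|\mathfrak F_{\tau_k}]}{\mathbb P(\mathbb H_t=k|\mathfrak F_{\tau_k})}\quad\text{on }\{\mathbb H_t=k\}.\tag{2.1}$$

**Remark 2.1.** Section 4.3 of [9] prescribes the information $\mathfrak F_{\tau_k}$ on $[\tau_k,\tau_{k+1})$. We realize this prescription by a single filtration. As (2.1) shows, survival since the last default is then part of the conditioning. Our results on state-dependent defaults rely on this.

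Put $\mathcal E_t=\exp\{\sigma B_t-(b+\sigma^2/2)t\}$.

**Lemma 2.1.** *Equation (1.1) has a unique solution with locally bounded second moment. It is $X_t=x_0e^{\mu t}(1+\varepsilon)^{\mathbb H_t}Z_t$, where $Z>0$,*
$$dZ_t=b(\pi_t(Z)-Z_t)dt+\sigma Z_tdB_t,\qquad Z_0=1,\tag{2.2}$$
*and $\sup_{t\le T}Z_t$ has moments of all orders.*

*Proof.* Equation (2.2) is equivalent to $Z_t=\mathcal E_t+b\int_0^t(\mathcal E_t/\mathcal E_s)\pi_s(Z)ds$. The ratio $\mathcal E_t/\mathcal E_s$ is independent of $\mathfrak F_s$, and $\pi_s$ is a positive contraction in every $L^n$. So Picard iteration from zero converges in every $L^n$, locally uniformly in time, to a solution $Z\ge\mathcal E$. The same formula bounds $\sup_{t\le T}Z_t$. The factor $(1+\varepsilon)^{\mathbb H_t}$ is $\mathcal M_t$-measurable and has all moments, so $X$ solves (1.1). Uniqueness follows from Gronwall's inequality. ∎

Define the *information effect* $D_t=-t^{-1}\ln Z_t$. It does not depend on $a$, $\varepsilon$ or $x_0$, and
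$$\frac1t\ln\frac{X_t}{x_0}=\mu+\frac{\mathbb H_t}{t}\ln(1+\varepsilon)-D_t.\tag{2.3}$$

**Definition 2.1.** A mechanism has *frequency at most* $\lambda$ if $\limsup_t\mathbb H_t/t\le\lambda$ a.s., and *frequency* $\lambda$ if $\mathbb H_t/t\to\lambda$ a.s. We consider the following classes.

(i) $\mathcal C_{\rm neu}$ consists of the *neutral* mechanisms: $\gamma_t$ and $X_t$ are conditionally independent given $\mathcal M_t$, for a.e. $t$.

(ii) $\mathcal C_{\rm adv}$ consists of the *adverse* mechanisms: $\operatorname{Cov}(\gamma_t,X_t|\mathcal M_t)\le0$ a.s., for a.e. $t$.

(iii) For $0<\bar\gamma<\infty$, $\mathcal C_{\bar\gamma}$ consists of the mechanisms with $\gamma\le\bar\gamma$. The class of all mechanisms is $\mathcal C_\infty$.

Replacing $X$ by $Z$ does not change these classes. Poisson defaults are neutral. An intensity that is a nonincreasing function of current wealth is adverse.

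**Problem 2.1.** For each class $\mathcal C$, find the behaviour as $\lambda\downarrow0$ of
$$\Delta_{\mathcal C}(\lambda)=\sup\ \operatorname*{ess\,sup}\ \limsup_{t\to\infty}D_t,$$
where the supremum runs over the mechanisms in $\mathcal C$ of frequency at most $\lambda$.

We say that a formula $\Delta_{\mathcal C}(\lambda)\sim\Phi(\lambda)$ is *attained* if, for every small $\lambda$, some mechanism in $\mathcal C$ has frequency $\lambda$ and satisfies $\liminf_tD_t\ge(1-o(1))\Phi(\lambda)$ a.s.

Below, $o_t(1)$ denotes a term that tends to zero a.s. as $t\to\infty$, with everything else fixed. The symbol $o(1)$ is deterministic and refers to $\lambda\to0$. Constants $C$ may depend on $b$, $\sigma$ and fixed auxiliary functions, but never on the mechanism.

## 3 Filtering and Long-Run Averages

### 3.1 The Relative State

Write $\ell_t=\pi_t(\gamma)$.

**Lemma 3.1.** *Let $\xi$ be càdlàg and adapted, with $d\xi=\alpha\,dt+\zeta\,dB$ between defaults. Suppose that $\sup_{t\le T}|\xi_t|$ and $\int_0^T(|\alpha_t|+\zeta_t^2)dt$ are integrable for all $T$. Then $\pi_t(\xi)$ has a version that equals $\xi_{\tau_k}$ at $\tau_k$, is absolutely continuous between defaults, and satisfies there*
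$$\frac d{dt}\pi_t(\xi)=\pi_t(\alpha)-\pi_t(\gamma\xi)+\ell_t\pi_t(\xi).\tag{3.1}$$

*Proof.* For $t\ge\tau_k$,
$$\xi_t\mathbb I_{\mathbb H_t=k}=\xi_{\tau_k}+\int_{(\tau_k,t]}\mathbb I_{\mathbb H_{s-}=k}\,(\alpha_sds+\zeta_sdB_s-\xi_{s-}d\mathbb H_s).$$
By optional stopping, the numerator in (2.1) is absolutely continuous with derivative $\mathbb E[(\alpha_t-\gamma_t\xi_t)\mathbb I_{\mathbb H_t=k}|\mathfrak F_{\tau_k}]$. The case $\xi=1$ gives the derivative of the denominator, and shows that the denominator is at least $e^{-\|\gamma\|_\infty(t-\tau_k)}$. Apply the quotient rule. ∎

Set
$$m_t=\pi_t(Z),\qquad Y_t=\frac{Z_t}{m_t}=\frac{X_t}{M(X_t)},\qquad \kappa_t=\pi_t\big(\gamma(Y-1)\big).$$
Then
$$\pi_t(Y)=1,\qquad \kappa_t^-\le\ell_t,\qquad\kappa_t^+\le\pi_t(\gamma Y),\qquad|\kappa_t|\le\|\gamma\|_\infty.\tag{3.2}$$
A mechanism is adverse exactly when $\kappa\le0$ a.e. Lemma 3.1 gives $m'=-\kappa m$ between defaults and $m_{\tau_k}=Z_{\tau_k}$. Hence
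$$dY_t=\big(b(1-Y_t)+\kappa_tY_t\big)dt+\sigma Y_tdB_t+(1-Y_{t-})d\mathbb H_t.$$
If $\theta=\tau_{\mathbb H_t}$ is the last default time, then
$$Y_t=e^{\int_\theta^t\kappa}\frac{\mathcal E_t}{\mathcal E_\theta}+b\int_\theta^te^{\int_s^t\kappa}\frac{\mathcal E_t}{\mathcal E_s}\,ds.\tag{3.3}$$
In particular, $\sup_{t\le T}(Y_t+1/Y_t)$ has all moments.

Let $U$ be the process defined by (3.3) with $\kappa$ replaced by zero. It restarts from $1$ at each default. Between defaults it follows the diffusion with generator $\mathcal L$, where
$$\mathcal LV=b(1-y)V'+\tfrac{\sigma^2}2y^2V'',\qquad \mathcal L_0V=-byV'+\tfrac{\sigma^2}2y^2V''.$$
The operator $\mathcal L_0$ is the scale-invariant part of $\mathcal L$. The diffusion without restarts, begun at $y$, is $Y^y_t=\mathcal E_t(y+b\int_0^t\mathcal E_s^{-1}ds)$.

By (3.1) and Jensen's inequality, $u_t=\pi_t(1/Y)$ satisfies
$$u'\le-bu^2+(b+\sigma^2+2\|\gamma\|_\infty)u$$
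between defaults, and it restarts from $1$. The same holds for $U$. Therefore
$$\pi_t(1/Y),\ \pi_t(1/U)\le1+(\sigma^2+2\|\gamma\|_\infty)/b.\tag{3.4}$$

We use the notation
$$\langle\xi\rangle_t=\frac1t\int_0^t\pi_s(\xi)ds,\qquad\lambda_t=\langle\gamma\rangle_t,\qquad J_t=\langle\gamma Y\rangle_t,\qquad\phi(y)=y-1-\ln y\ge0.$$
A *test function* is a $C^1$, piecewise $C^2$ function $V$ on $(0,\infty)$ such that $|V|+(1+y)|V'|+y^2|V''|$ is at most a multiple of $y+1/y$. Part (ii) below is a conditional form of the occupation measure identity of ergodic control [14].

**Proposition 3.1.** *The following hold for every mechanism.*

(i) *If $F$ is bounded and Borel, or $F=\ln$, then $t^{-1}\int_0^tF(Y_{s-})d\mathbb H_s=\langle\gamma F(Y)\rangle_t+o_t(1)$. In particular, $\mathbb H_t/t=\lambda_t+o_t(1)$.*

(ii) *For every test function $V$,*
$$\big\langle\mathcal LV(Y)+\kappa YV'(Y)+\gamma(V(1)-V(Y))\big\rangle_t=o_t(1).\tag{3.5}$$
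*If $U\le Y$, this also holds with $(Y,\kappa)$ replaced by $(U,0)$.*

(iii) *We have*
$$D_t=\langle\gamma\phi(Y)\rangle_t+o_t(1)=\frac{\sigma^2}2-b\Big\langle\frac1Y-1\Big\rangle_t+o_t(1).\tag{3.6}$$
*Almost surely, all limit points of $D_t$ lie in $[0,\sigma^2/2]$.*

*Proof.* We use two standard facts. First, if $\xi_t-\int_0^t\alpha_sds$ is an $(\mathfrak F_t)$-martingale, then $\pi_t(\xi)-\int_0^t\pi_s(\alpha)ds$ is an $(\mathcal M_t)$-martingale. Second, a càdlàg martingale whose increments over the intervals $[n,n+1]$ are bounded in $L^2$ is a.s. $o(t)$.

For (i), take $\xi_t=\int_0^tF(Y_{s-})d\mathbb H_s$, which is $\mathcal M_t$-measurable. The increments are bounded in $L^2$, because (3.2) and (3.4) give $\sup_t\mathbb E\ln^2Y_t<\infty$.

For (ii), take $\xi=V(Y)$ and apply Itô's formula. By (3.2) and (3.4), both $\pi_t(\xi)$ and $\pi_t(\alpha)$ are bounded. If $U\le Y$, then $\pi_t(U)\le1$, and the same argument applies to $V(U)$.

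For (iii), the dynamics of $m$ give
$$\ln m_t=-\int_0^t\kappa_sds+\int_0^t\ln Y_{s-}\,d\mathbb H_s .$$
Variation of constants from time $\max(\theta,n)$ shows that, for $t\in[n,n+1]$,
$$|\ln Y_t|\le|\ln Y_n|+C+\|\gamma\|_\infty+2\sigma\sup_{n\le s\le n+1}|B_s-B_n|.$$
The right side is bounded in $L^2$, so $t^{-1}\ln Y_t\to0$ by the Borel–Cantelli lemma. Since $Z=mY$, part (i) gives the first equality in (3.6). The second is (3.5) with $V=\ln$. Finally, $\phi\ge0$, and $\pi_t(1/Y)\ge1$ by Jensen's inequality. ∎

### 3.2 Estimates Uniform in the Mechanism

In this subsection the mechanism has frequency at most $\lambda$, where $0<\lambda\le e^{-2}$. Put $c_0=1+\sigma^2/b$.

**Lemma 3.2.** *With $h_\lambda=1/(2e^2c_0\ln(1/\lambda))$, we have*
$$\langle-\gamma\ln Y\rangle_t\le\lambda\big(\ln\ln(1/\lambda)+C\big)+o_t(1),\tag{3.7}$$
$$\langle\kappa^+\mathbb I_{Y\le h_\lambda}\rangle_t\le C\lambda+o_t(1).\tag{3.8}$$

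*Proof.* Let $n=\lceil\ln(1/\lambda)\rceil$ and $h=1/(e^2c_0n)\ge h_\lambda$. Define
$$V(y)=\frac1n\ln\big(1+(h/y)^n\big),\qquad\rho(y)=-yV'(y)=\frac{(h/y)^n}{1+(h/y)^n}.$$
Since $y^2V''=\rho+n\rho(1-\rho)$, we have $\mathcal LV\le b\rho\,(c_0n-1/y)$. The right side is positive only for $y>1/(c_0n)$, where $\rho\le e^{-2n}$. Thus $\mathcal LV\le bc_0ne^{-2n}\le bc_0\lambda$. Using $V(1)\le1$ and $\kappa^-\rho\le\ell$ in (3.5), we obtain
$$\langle\gamma V(Y)\rangle_t+\langle\kappa^+\rho(Y)\rangle_t\le(bc_0+2)\lambda+o_t(1).$$
Both terms on the left are nonnegative. Now (3.7) follows from $-\ln y\le\ln(1/h)+V(y)$, and (3.8) follows from $\rho\ge1/2$ on $(0,h]$. ∎

The main difficulty is the feedback term $\kappa Y$. If defaults occur at high wealth, survival lowers the mean field and so raises $Y$, which could make further such defaults easier to produce. The next lemma will show that this loop does not affect the leading order.

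**Lemma 3.3.** *For each $\eta>0$ there are $R$ and $C_\eta$, depending only on $\eta,b,\sigma$, such that*
$$\langle|\kappa|Y\mathbb I_{Y>R}\rangle_t\le\eta J_t+C_\eta\lambda\ln(1/\lambda)+o_t(1).$$

*Proof.* Choose an integer $j\ge2$ with $\delta:=c_0/j\le\eta/2$. Define $W$ by $W(1)=0$ and $W'(y)=\min(1,j^{-1}\ln^+y)$. Then
$$0\le W\le yW'\le y,\qquad y-W\le e^j,\qquad W'\le y/j,\qquad y^2W''\le y/j.$$
Put $w_t=\pi_t(W(Y))$ and $z_t=\pi_t\big(Y(1-W'(Y))\big)$. Both lie in $[0,1]$. Between defaults, (3.1) reads
$$w'=\pi(\mathcal LW(Y))-\kappa z+\big[\kappa-\pi(\gamma W(Y))+\ell w\big].$$
The first term is at most $-b(w-\delta)$. The second is at most $-\kappa^+z+\ell$. The bracket equals $\pi(\gamma(Y-W(Y)))-\ell(1-w)$, which is at most $e^j\ell$. Hence, a.e.,
$$\frac d{dt}(w-\delta)^+\le-\kappa^+z\,\mathbb I_{w>\delta}+(e^j+1)\ell.$$
The function $(w-\delta)^+$ is nonnegative and vanishes at each $\tau_k$. Integrating over each interval between defaults and summing gives
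$$\langle\kappa^+z\,\mathbb I_{w>\delta}\rangle_t\le(e^j+1)\lambda_t.\tag{3.9}$$

We next remove the factor $z$. On $[h_\lambda,2]$ we have $y(1-W'(y))\ge h_\lambda/2$. Also $\pi(\mathbb I_{Y>2})\le1/2$ by Markov's inequality. Consequently
$$1\le2\pi(\mathbb I_{Y\le h_\lambda})+4z/h_\lambda.$$
Multiplying by $\kappa^+\mathbb I_{w>\delta}$ and using (3.8) and (3.9), we get
$$\langle\kappa^+\mathbb I_{w>\delta}\rangle_t\le C_\eta\lambda\ln(1/\lambda)+o_t(1).$$
Take $R=2e^j$. Then $y\mathbb I_{y>R}\le2W(y)$, so $\pi(Y\mathbb I_{Y>R})\le\min(2w,1)\le\eta+\mathbb I_{w>\delta}$. By (3.2),
$$\langle|\kappa|Y\mathbb I_{Y>R}\rangle_t\le\eta J_t+\langle\kappa^+\mathbb I_{w>\delta}\rangle_t+\lambda_t,$$
and the lemma follows. ∎

### 3.3 A Two-Scale Identity

We have $\mathcal L_0y^s=\frac{\sigma^2}2s(s-p)y^s$. Thus $\mathcal L_0y^p=0$ and $\mathcal Ly^p=bpy^\nu$. We correct $y^p$ so that its image under $\mathcal L$ is constant.

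**Lemma 3.4.** *There is $g\in C^2(0,\infty)$ such that $\mathcal L(y^p+g)=\beta$ and*
$$|g|+(1+y)|g'|+y^2|g''|\le C(1+y)^\nu.$$

*Proof.* Let $I(y)=\int_0^\infty(\nu+yu)^\nu e^{-u}du$ and $I_1(y)=\int_0^\infty(\nu+yu)^{\nu-1}e^{-u}du$. Integration by parts gives $I=\nu^\nu+\nu yI_1$. Differentiation gives $\nu^{-1}y^2I'=yI-\nu yI_1$. Hence $(1-y)I+\nu^{-1}y^2I'=\nu^\nu$.

Define $g(0)=0$ and
$$g'(y)=\frac{pI(y)}{\Gamma(p)}-py^\nu=\frac p{\Gamma(p)}\int_0^\infty\big[(\nu+yu)^\nu-(yu)^\nu\big]e^{-u}du.$$
Then $\mathcal L(y^p+g)=\beta$. By the mean value theorem, for $y\ge1$ the bracket is at most $\nu^2y^{\nu-1}\max\{u^{\nu-1},(\nu+u)^{\nu-1}\}$. So $0\le g'\le C(1+y)^{\nu-1}$ for all $y>0$. Integration bounds $g$, and the equation $\mathcal Lg=\beta-bpy^\nu$ bounds $y^2g''$. ∎

Let $\mathcal T$ be the set of $C^1$, piecewise $C^2$ functions $f$ such that $f(y)=y^p$ on $(0,1]$ and $|f|+y|f'|+y^2|f''|$ is at most a multiple of $y$. Put $f_L(y)=L^pf(y/L)$. We denote by $f^\infty$ the member of $\mathcal T$ that equals $py-\nu$ for $y>1$.

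**Proposition 3.2.** *For each $f\in\mathcal T$ there are $C$ and $L_0$ such that, for all mechanisms and all $L\ge L_0$,*
$$\big|\langle\gamma f_L(Y)-\mathcal L_0f_L(Y)\rangle_t-\beta\big|\le C\big(L^{-1}+L^\nu\lambda_t+Q_t\big)+o_t(1),\tag{3.10}$$
*where $Q_t=\langle|\kappa|Y\min(1+Y,L)^\nu\rangle_t$. If $U\le Y$, the same holds with $(Y,Q_t)$ replaced by $(U,0)$.*

*Proof.* Take a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$, consider the test function $V(y)=f_L(y)+g(y)\chi(y/L)$. On $(0,L]$ we have $\mathcal LV=\beta$ and $\mathcal L_0f_L=0$. On $(L,\infty)$, both $bf_L'$ and $\mathcal L(g\chi(\cdot/L))$ are bounded by $CL^\nu$. Together with Lemma 3.4, this gives
$$|\mathcal LV-\beta-\mathcal L_0f_L|\le CL^\nu\mathbb I_{y>L},\qquad|V(1)|+|V-f_L|\le CL^\nu,\qquad|V'|\le C\min(1+y,L)^\nu.$$
Write $P_t=\langle\mathbb I_{Y>L}\rangle_t$. By (3.5), the left side of (3.10) is at most
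$$C(L^\nu P_t+L^\nu\lambda_t+Q_t)+o_t(1).\tag{3.11}$$
Apply this first to $f^\infty$. Since $f^\infty_L\ge0$ and $-\mathcal L_0f_L^\infty\ge bpL^p\mathbb I_{y>L}$, we find
$$bpL^pP_t\le\beta+C(L^\nu P_t+L^\nu\lambda_t+Q_t)+o_t(1).$$
For large $L$ the term $CL^\nu P_t$ is absorbed on the left, so
$$L^\nu P_t\le CL^{-1}(1+L^\nu\lambda_t+Q_t)+o_t(1).$$
Substitution in (3.11) proves (3.10). The proof for $U$ is identical, without the term in $\kappa$. ∎

## 4 Extremal Default Mechanisms

### 4.1 Neutral Defaults

Put $K_{\rm neu}=\Gamma'(p)/\Gamma(p)-\ln\nu$ and $\psi(t)=\mathbb E\phi(Y_t^1)$.

**Theorem 4.1.** *We have $K_{\rm neu}>0$ and $\Delta_{\mathcal C_{\rm neu}}(\lambda)\le K_{\rm neu}\lambda$ for all $\lambda>0$. Poisson defaults of rate $\lambda$ satisfy*
$$\lim_{t\to\infty}D_t=\lambda\int_0^\infty e^{-s}\psi(s/\lambda)\,ds\quad\text{a.s.}\tag{4.1}$$
*As $\lambda\downarrow0$, $\Delta_{\mathcal C_{\rm neu}}(\lambda)\sim K_{\rm neu}\lambda$, and this is attained by Poisson defaults.*

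*Proof.* By time reversal, $Y^1_t$ has the law of $N_t=\mathcal E_t+b\int_0^t\mathcal E_sds$. The process $N$ is a martingale closed by $N_\infty=b\int_0^\infty\mathcal E_sds$.

Dufresne's identity [6] states that, for $c>0$, the integral $\int_0^\infty e^{\sigma B_s-cs}ds$ has the law of $2/(\sigma^2G)$, where $G$ is gamma distributed with shape $2c/\sigma^2$ and scale $1$. So $N_\infty$ has the law of $\nu/G$ with shape $p$. Hence $\mathbb E\phi(N_\infty)=K_{\rm neu}>0$. Jensen's inequality and Fatou's lemma give $\psi\le K_{\rm neu}$ and $\psi(t)\to K_{\rm neu}$ as $t\to\infty$.

For a neutral mechanism, $\kappa=0$. Fix $T$ and let $v(t,y)=\mathbb E\phi(Y^y_{T-t})$. Since $Y^y$ is affine in $y$, differentiation under the expectation shows that $v$, $v_y$ and $v_{yy}$ are polynomially bounded in $y+1/y$. Moreover, $v$ solves the backward equation $v_t+\mathcal Lv=0$.

Apply (3.1) on $[0,T]$ to $\xi_t=v(t,Y_t)$. Its drift vanishes, and $\pi(\gamma\xi)=\ell\pi(\xi)$ by neutrality. Thus $\pi(\xi)$ is constant between defaults, which gives $\pi_T(\phi(Y))=\psi(T-\tau_{\mathbb H_T})$. By (3.6) and neutrality,
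$$D_t=\frac1t\int_0^t\ell_s\,\psi(s-\tau_{\mathbb H_s})\,ds+o_t(1)\le K_{\rm neu}\lambda_t+o_t(1).$$
For Poisson defaults, the renewal reward theorem yields (4.1). The integral in (4.1) tends to $K_{\rm neu}$ as $\lambda\downarrow0$, by dominated convergence. ∎

### 4.2 Threshold Mechanisms and Adverse Defaults

Fix $0<\bar\gamma<\infty$, and let $\mathcal I$ be either $(L,\infty)$ with $L>1$ or $(0,h)$ with $h<1$. Take a Poisson clock of rate $\bar\gamma$, independent of $B$. Run $U$ from $1$. At the first ring with $U_{t-}\in\mathcal I$, declare a default, restart $U$ from $1$, and continue in the same way.

This defines the *threshold mechanism* $\gamma_t=\bar\gamma\,\mathbb I_{\mathcal I}(U_{t-})$. Its defaults form a renewal process of frequency $1/\mathbb E\tau_1$, where
$$\mathbb E\tau_1=\int_0^\infty\mathbb E\exp\Big\{-\bar\gamma\int_0^t\mathbb I_{\mathcal I}(Y^1_s)ds\Big\}dt.\tag{4.2}$$
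This quantity is monotone in the threshold and tends to infinity as $\mathcal I$ shrinks to the empty set. Since $Y^1$ spends no time at a given level, it is continuous on every open interval of thresholds on which it is finite.

**Lemma 4.1.** *If $\mathcal I=(L,\infty)$, then $\kappa\ge0$ a.e. and $Y\ge U$. If $\mathcal I=(0,h)$, then $\kappa\le0$ a.e. and $Y\le U$.*

*Proof.* In the first case put $\delta=\bar\gamma^{-1}\ln L$. Suppose that $\kappa\ge0$ a.e. on $[0,t_0]$, which is trivial for $t_0=0$. Since $|\kappa|\le\bar\gamma$, formula (3.3) gives $Y\ge U/L$ on $[0,t_0+\delta]$. Hence $\gamma(Y-1)\ge0$ a.e. on that interval, and so $\kappa\ge0$ a.e. there. Induction gives $\kappa\ge0$ a.e. on $[0,\infty)$, and then (3.3) gives $Y\ge U$. In the second case take $\delta=\bar\gamma^{-1}\ln(1/h)$ and reverse the inequalities. ∎

**Theorem 4.2.** *As $\lambda\downarrow0$,*
$$\Delta_{\mathcal C_{\rm adv}}(\lambda)=\lambda\ln\ln(1/\lambda)+O(\lambda),$$
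*and this is attained by threshold mechanisms.*

*Proof.* By (3.6), $D_t=\langle\kappa\rangle_t+\langle-\gamma\ln Y\rangle_t+o_t(1)$. Since $\kappa\le0$, the upper bound follows from (3.7).

For the lower bound, take $\bar\gamma=1$ and $\mathcal I=(0,h)$ with $h$ small. Denote the frequency by $\lambda(h)$. By Lemma 4.1 this mechanism is adverse, and
$$\liminf_tD_t\ge\lambda(h)\phi(h)\ge\lambda(h)\big(\ln(1/h)-1\big).\tag{4.3}$$

The diffusion $Y^1$ is recurrent. It has scale density $y^\nu e^{\nu/y}$ and integrable speed density $2\sigma^{-2}y^{-2-\nu}e^{-\nu/y}$. The mean duration of a round trip from $1$ to $h/2$ and back is the total speed mass times the scale distance between these points. It is therefore at most $Ce^{2\nu/h}$.

Put $t_h=h/(5b)$. If $4/5\le\mathcal E_s\le5/4$ on $[0,t_h]$, then $Y_s^{h/2}\le15h/16$ there. For small $h$ this event has probability at least $1/2$. So each round trip contains a ring below $h$ with probability at least $h/C$. Successive round trips, with their rings, are independent and identically distributed. Wald's identity gives
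$$1/\lambda(h)=\mathbb E\tau_1\le Ch^{-1}e^{2\nu/h}.$$
Thus $\ln(1/h)\ge\ln\ln(1/\lambda(h))-C$. By the properties of (4.2), $\lambda(h)$ takes every small positive value. Now (4.3) completes the proof. ∎

### 4.3 General Defaults

For $0<\bar\gamma<\infty$, let $r>p$ be the root of $\frac{\sigma^2}2r(r-p)=\bar\gamma$, and define
$$K_{\bar\gamma}=\frac r{r-1}\Big(\frac{(r-p)\beta}r\Big)^{1/p},\qquad K_\infty=\beta^{1/p}=\lim_{\bar\gamma\to\infty}K_{\bar\gamma}.$$

The following heuristic explains our main theorem. The relative state reaches a high level $L$ at a rate $\lambda$ of order $L^{-p}$. If a default is declared there, survival is bad news, and $m$ decays between defaults at a rate $\kappa$ of order $\lambda L$. Each default restores only about $\ln L$ to $\ln m$. The net effect has order $\lambda L$, that is, $\lambda^{\nu/p}$.

**Theorem 4.3.** *For every $\bar\gamma\in(0,\infty]$,*
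$$\Delta_{\mathcal C_{\bar\gamma}}(\lambda)\sim K_{\bar\gamma}\,\lambda^{\nu/p}=K_{\bar\gamma}\,\lambda^{2b/(2b+\sigma^2)}\qquad(\lambda\downarrow0),$$
*and this is attained by threshold mechanisms.*

*Proof.* **Step 1: An extremal function.** We construct $f\in\mathcal T$ and constants $c_1,c_2>0$ such that, for all finite $c\in[0,\bar\gamma]$ and all $y\ne1$,
$$cf(y)-\mathcal L_0f(y)\ge c\,(c_1y-c_2).\tag{4.4}$$
The functions are borrowed from the perpetual call, with unrestricted exercise [12] and with exercise at Poisson times [7]. We check directly the properties that we need.

For $\bar\gamma=\infty$, take $f=f^\infty$, $c_1=p$ and $c_2=\nu$. Then (4.4) holds because $f^\infty\ge py-\nu$ and $\mathcal L_0f^\infty\le0$.

For $\bar\gamma<\infty$, put $q=r-p$ and
$$c_1=\frac{p(r-1)}q,\qquad c_2=\frac{\nu r}q=c_1-1,\qquad c_3=\frac{p\nu}{q(q+1)}.$$
For $y>1$ let
$$f(y)=c_1y-c_2-c_3(y-y^{-q}).$$
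Then $f(1+)=1$ and $f'(1+)=p$, so this defines a member of $\mathcal T$. We have $\mathcal L_0y^{-q}=\bar\gamma y^{-q}$. Also $b+\bar\gamma=\frac{\sigma^2}2(q+1)(r-1)$, which gives $bc_1=(b+\bar\gamma)c_3$. Hence $-\mathcal L_0f=\bar\gamma c_3(y-y^{-q})$ for $y>1$.

For $y>1$, the two sides of (4.4) therefore differ by $(\bar\gamma-c)c_3(y-y^{-q})\ge0$. For $y<1$, (4.4) follows from $y^p\ge1-p(1-y)\ge1-c_1(1-y)$. Equality holds in (4.4) when $c=\bar\gamma\,\mathbb I_{y>1}$.

In both cases,
$$K_{\bar\gamma}\lambda^{\nu/p}=\frac{p\beta}{c_1}L^{-\nu}\qquad\text{whenever}\qquad c_2L^p\lambda=\nu\beta.\tag{4.5}$$

**Step 2: The upper bound.** Take a mechanism in $\mathcal C_{\bar\gamma}$ of frequency at most $\lambda$, and choose $L$ as in (4.5). By (3.2) and Lemma 3.3,
$$Q_t\le(1+R)^\nu(J_t+\lambda_t)+L^\nu\big(\eta J_t+C_\eta\lambda\ln(1/\lambda)\big)+o_t(1).$$
As $\lambda\to0$ we have $L\to\infty$ and $L^\nu\lambda\ln(1/\lambda)\to0$. The constant in (3.10) does not depend on $\eta$. So, after renaming $\eta$, Proposition 3.2 gives
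$$\big|\langle\gamma f_L(Y)-\mathcal L_0f_L(Y)\rangle_t-\beta\big|\le\eta(1+L^\nu J_t)+o_t(1)\tag{4.6}$$
for each $\eta\in(0,1)$ and all $\lambda\le\lambda_0(\eta)$. Here $\lambda_0(\eta)$ does not depend on the mechanism.

By (4.4), the average in (4.6) is at least $c_1L^\nu J_t-c_2L^p\lambda_t$. Since $c_2L^p\lambda_t\le\nu\beta+o_t(1)$, we obtain
$$(c_1-\eta)L^\nu J_t\le p\beta+\eta+o_t(1).\tag{4.7}$$
Moreover, (3.6) and (3.7) give
$$D_t\le J_t+\lambda\big(\ln\ln(1/\lambda)+C\big)+o_t(1).\tag{4.8}$$
As $\nu/p<1$ and $\eta$ is arbitrary, (4.5), (4.7) and (4.8) prove the upper bound.

**Step 3: The lower bound.** Let $\bar\gamma<\infty$. Use the threshold mechanism with $\mathcal I=(L,\infty)$, and denote its frequency by $\lambda(L)$. By Lemma 4.1 we have $U\le Y$, so Proposition 3.2 applies to $U$.

Let $\hat f\in\mathcal T$ equal $(r-py^{-q})/q$ for $y>1$. Then $\gamma\hat f_L(U)-\mathcal L_0\hat f_L(U)=(r/q)L^p\gamma$ a.e. Hence
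$$\big|(r/q)L^p\lambda(L)-\beta\big|\le C\big(L^{-1}+L^\nu\lambda(L)\big),$$
which implies
$$c_2L^p\lambda(L)=\nu\beta+O(1/L).\tag{4.9}$$
In particular, $\lambda(L)>0$ for large $L$. By the properties of (4.2), $\lambda(L)$ takes every small positive value.

Next apply Proposition 3.2 to $U$ and the function $f$ of Step 1. The equality case of (4.4), together with (4.9), gives
$$c_1L^\nu\langle\gamma U\rangle_t\ge p\beta-C/L+o_t(1).$$
Both $\phi(y)$ and $\phi(y)/y$ increase on $[1,\infty)$, and $Y\ge U>L$ a.e. on $\{\gamma>0\}$. By (3.6),
$$\liminf_tD_t\ge\Big(1-\frac{1+\ln L}L\Big)\frac{p\beta-C/L}{c_1L^\nu}=(1-o(1))K_{\bar\gamma}\,\lambda(L)^{\nu/p}.$$
This proves the theorem for finite $\bar\gamma$. For $\mathcal C_\infty$, let the clock rate tend to infinity slowly enough as $\lambda\to0$. ∎

The timing in Step 3 is essentially forced.

**Proposition 4.1.** *Consider any family of mechanisms attaining $\Delta_{\mathcal C_\infty}(\lambda)\sim K_\infty\lambda^{\nu/p}$, and put $L=(\beta/\lambda)^{1/p}$. For every $\delta>0$,*
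$$\limsup_{n\to\infty}\frac1n\#\big\{k\le n:\ |Y_{\tau_k-}/L-1|>\delta\big\}\le o(1)\quad\text{a.s.}$$

*Proof.* By (4.7), (4.8) and the hypothesis, $L^\nu J_t$ is within $o(1)$ of $\beta$ for all large $t$. Since $L^p\lambda=\beta$, this means
$$|\langle\gamma(Y/L-1)\rangle_t|\le o(\lambda)+o_t(1).\tag{4.10}$$
Estimate (4.6) and $\mathcal L_0f^\infty\le0$ give $\langle\gamma f^\infty(Y/L)\rangle_t\le\lambda+o(\lambda)+o_t(1)$.

Let $d(y)=f^\infty(y)-1-p(y-1)\ge0$. The last two estimates yield $\langle\gamma\,d(Y/L)\rangle_t\le o(\lambda)+o_t(1)$. Since $d$ is positive and decreasing on $(0,1)$, it follows that $\langle\gamma(1-Y/L)^+\rangle_t\le o(\lambda)+o_t(1)$. Together with (4.10), this gives $\langle\gamma|Y/L-1|\rangle_t\le o(\lambda)+o_t(1)$. Apply Markov's inequality and Proposition 3.1(i). ∎

## 5 Stability

We call $X$ *almost surely exponentially stable* if $\limsup_tt^{-1}\ln X_t<0$ a.s.

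### 5.1 When Stabilization Is Possible

**Theorem 5.1.** (i) *If the mechanism has frequency zero, in particular if there are finitely many defaults, then $t^{-1}\ln X_t\to a+b$ a.s., whatever the value of $\sigma$.*

(ii) *Let $\varepsilon=0$. Some mechanism makes $X$ almost surely exponentially stable if and only if $a+b<\sigma^2/2$.*

*Proof.* (i) For every $\lambda>0$ we have $0\le\liminf_tD_t\le\limsup_tD_t\le\Delta_{\mathcal C_\infty}(\lambda)$ a.s. Let $\lambda\to0$, and use Theorem 4.3 and (2.3).

(ii) Necessity follows from Proposition 3.1(iii). For sufficiency, note that $\mathcal L\phi=\sigma^2/2-b(y-1)^2/y$. Hence $\psi(t)\le\sigma^2t/2$, and $\psi(t)/t\to\sigma^2/2$ as $t\downarrow0$. The limit in (4.1) therefore tends to $\sigma^2/2$ as $\lambda\to\infty$. ∎

**Remark 5.1.** Suppose that the coefficients in the last regime of the wealth equation of [9] are constant, and let $a$ be the drift rate net of the control. The conditions for almost sure stability in [9, Assumption 5.2 and Theorem 5.3] then read $a<\sigma^2/2$ and $2b\le\sigma^2$. They are not sufficient. The values $a=0$, $b=1$, $\sigma=2$ satisfy them. However, Theorem 5.1(i), applied to the default-free equation that holds after the last default, gives growth rate $1$. The discrepancy can be traced to Step 2 of the proof there, where the exponential treated as a martingale has the wrong sign in its time integral.

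### 5.2 The Minimal Stabilizing Frequency

Fix $b$, $\sigma$ and $\varepsilon$, and vary $\mu=a+b$ through $a$. Let $\lambda_{\mathcal C}(\mu)$ be the infimum of those $\lambda$ for which some mechanism in $\mathcal C$ of frequency at most $\lambda$ makes $X$ almost surely exponentially stable.

**Theorem 5.2.** *Let $\varepsilon=0$ and $\bar\gamma\in(0,\infty]$. As $\mu\downarrow0$,*
$$\lambda_{\mathcal C_{\rm neu}}(\mu)\sim\frac\mu{K_{\rm neu}},\qquad\lambda_{\mathcal C_{\rm adv}}(\mu)\sim\frac\mu{\ln\ln(1/\mu)},\qquad\lambda_{\mathcal C_{\bar\gamma}}(\mu)\sim\Big(\frac\mu{K_{\bar\gamma}}\Big)^{1+\sigma^2/(2b)}.$$
*The last two formulas hold unchanged for every fixed $\varepsilon>-1$.*

*Proof.* Let $\Phi(\lambda)$ be the leading term of $\Delta_{\mathcal C}(\lambda)$ given by Theorems 4.1–4.3. In each stated case, $\lambda|\ln(1+\varepsilon)|=o(\Phi(\lambda))$. By (2.3), every mechanism in $\mathcal C$ of frequency at most $\lambda$ satisfies
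$$\liminf_tt^{-1}\ln X_t\ge\mu-(1+o(1))\Phi(\lambda)\quad\text{a.s.}$$
The attaining mechanisms satisfy
$$\limsup_tt^{-1}\ln X_t\le\mu-(1-o(1))\Phi(\lambda)\quad\text{a.s.}$$
Let $\lambda^*(\mu)$ be the claimed asymptotic expression. For each $c>0$, the ratio $\Phi(c\lambda^*(\mu))/\mu$ tends to $c$ in the first two cases and to $c^{\nu/p}$ in the third. So, for small $\mu$, frequency $c\lambda^*(\mu)$ suffices if $c>1$ and does not suffice if $c<1$. ∎

**Example 5.1.** Let $2b=\sigma^2$ and $\varepsilon=0$. Then $K_{\rm neu}=\Gamma'(2)\approx0.423$ and $K_\infty=\sigma$. As $\mu\downarrow0$, Poisson defaults need a frequency asymptotic to $\mu/\Gamma'(2)$, while optimally timed defaults need only $\mu^2/\sigma^2$. In both cases $\mathbb EX_t=x_0e^{\mu t}\to\infty$.

## 6 Conclusions

We have measured how the reset of the mean field at default times affects the growth of a scalar linear MMFSDE with constant coefficients and $b>0$. For rare defaults of bounded intensity, the largest effect has three different orders, according to how the intensity may depend on the state. In the general class the exponent is $1-1/p$, where $p$ is the Pareto index of the relative wealth without defaults. For optimally timed rare defaults, the information effect dominates the effect of any fixed proportional jump.

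Three questions remain open: the exact value of $\Delta_{\mathcal C_\infty}(\lambda)$ at a fixed frequency, default times that have no intensity, and the corresponding exponent for systems in several dimensions.
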